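# Safe Bayesian optimization under arbitrarily dependent noise: an exact condition for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization (BO) can be built on a single assumption about the measurement noise, namely that scenarios can be drawn from its distribution. This assumption permits heavy tails and says nothing about dependence between experiments. However, it is not known when it also permits convergence in finite time. We answer this question for all algorithms. Safety under every dependence can be combined with convergence under independent noise, at every accuracy and risk level, if and only if the noise distribution has no compound geometric factor with upward jumps. For noise that does not react to the current parameter, we find the exact trade-off between risk and safety margin for every distribution. We also bound the number of experiments from above and below through a hockey-stick divergence. For Matérn kernels and margin $\delta$, this number is polynomial in $1/\delta$ for uniform noise, $\exp(\Theta(\delta^{-2}))$ for Gaussian noise, and infinite below a critical margin for Laplace and Student's $t$ noise.

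## I. Introduction

Tuning a controller on hardware calls for methods that use few experiments and cause no damage. Safe BO algorithms such as SafeOpt [2], [3] meet both demands when the noise is conditionally sub-Gaussian. Tokmak, Schön, and Baumann [1] replaced this condition by the ability to sample from the noise distribution. Their assumption concerns only the distribution of each noise term, and their error bound does not use independence. It therefore covers sensor drift, warm-up effects, and congested networks, where a histogram of the noise is easier to obtain than a model of its memory. However, their confidence parameter grows with the Euclidean norm of all past noise bounds, and they leave open under which conditions their algorithm converges in finite time [1, Remark 1]. In this letter, we determine when *any* algorithm can.

**Related work.** The standard confidence intervals [4] and their heavy-tailed counterparts [5] require noise that is centered given the past. Reference [6] treats several non-Gaussian classes, as well as correlated noise with a known matrix variance proxy, for deterministic inputs. Reference [7] keeps the noise assumption of [1] and proves safety of each individual iteration for a random ground truth. Deterministic bounds [8] tolerate any dependence but need bounded noise. None of these works characterizes what the marginal distribution alone makes possible.

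In statistics, averaging e-values gives tests that are valid under arbitrary dependence [11], [12], and [14] bounds sums with given marginals. The closest phenomenon we know of is due to Luo and Gao [15]. For independent data with an unknown fraction of outliers, they show that adaptive confidence intervals for a Gaussian mean shrink only logarithmically, and that the rate depends on the shape of the distribution.

We borrow several tools: e-value averaging [11] with the conformal normalization of [13], randomized inputs against arbitrary disturbances [9], [10], set-membership kernel bounds [8], and a counting argument in the spirit of the eluder dimension [16].

**Contribution.** We make the following contributions.

- **(C1)** We give a convex scenario program that yields lower confidence bounds under arbitrary dependence and without moment conditions.
- **(C2)** Using (C1), we develop a safe BO algorithm for noise that does not react to the current parameter. It is safe over the whole run and terminates with high probability under every dependence.
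- **(C3)** We prove a lower bound for all algorithms. Together with (C2), it gives the exact trade-off between risk and margin.
- **(C4)** We show that, under the sampling assumption alone, convergence at all accuracy and risk levels is possible exactly when the noise has no geometric factor. Sufficiency includes heteroscedastic noise.

## II. Problem setting and preliminaries

We state the problem (Sec. II-A) and introduce the two quantities that govern it (Sec. II-B).

### A. Optimization problem

Let $\mathcal A\subset\mathbb R^d$ be compact. We maximize an unknown reward $h_0$ under unknown constraints $h_i$, $i\in\mathcal I_g$. We set $\mathcal I=\{0\}\cup\mathcal I_g$ and $p=|\mathcal I|$, and write $\|\cdot\|$ for the maximum norm on $\mathbb R^p$. A parameter $a$ is *safe* if $h_i(a)\ge0$ for all $i\in\mathcal I_g$. A finite, non-empty set $S_0$ of safe parameters is given, and we fix $a_\circ\in S_0$.

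**Assumption 1.** Experiment $t$ returns $y_t=h(a_t)+\epsilon_t(a_t)$. For each fixed $t$ and $a$, the vector $\epsilon_t(a)$ has distribution $P_a$. We can draw i.i.d. scenarios from $P_a$, independently of all past noise and decisions.

The joint distribution of the noise terms is unrestricted. We call the noise *independent* if, given the past and $a_t$, the vector $\epsilon_t(a_t)$ has distribution $P_{a_t}$.

**Assumption 2.** Each $h_i$ lies in the reproducing kernel Hilbert space (RKHS) of a continuous kernel $k$ with $k(a,a)\le1$, and $\|h_i\|_k\le B$ for a known $B$.

Some results use a third assumption, which we state where it is needed.

**Assumption 3 (Common noise).** We have $\epsilon_t(a)=\epsilon_t$ for all $a$, with distribution $P$. The fresh random numbers used to select $a_t$ are independent of the pair formed by $\epsilon_t$ and the past.

Common noise may still depend on $h$, on earlier noise, and on earlier parameters.

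Let $d_k(a,a')=\|k(\cdot,a)-k(\cdot,a')\|_k$. A function of norm at most $B$ is bounded by $B$ and is $B$-Lipschitz in $d_k$. As in [1]–[3], we define

$$R_\delta(S)=S\cup\bigcap_{i\in\mathcal I_g}\{a:\ \exists a'\in S,\ h_i(a')-\delta-Bd_k(a,a')\ge0\}$$

and the reachable set $\bar R_\delta=\bigcup_jR_\delta^j(S_0)$. The goal is to return a parameter $a^\star$ with

$$h_0(a^\star)\ge\sup_{a\in\bar R_\delta}h_0(a)-\delta. \tag{1}$$

**Definition 1.** Let $\delta>0$ and $\nu,\kappa\in(0,1)$.

- An algorithm is *$\nu$-safe* if, for every $h$ and every noise satisfying the assumptions in force, all $a_t$ and $a^\star$ are safe with probability at least $1-\nu$.
- It is *$(\delta,\kappa,N)$-convergent* if, for every $h$ and under independent noise, it stops within $N$ experiments and satisfies (1) with probability at least $1-\kappa$.

We write $N^\star$ for the least $N$ for which one algorithm has both properties, and call $(\delta,\nu,\kappa)$ *achievable* if $N^\star<\infty$.

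Thus, the algorithm must never rely on independence for safety, but it must make progress when the noise happens to be independent. Demanding progress only in this benign case strengthens our lower bounds. If independence is known in advance, those bounds do not apply.

By the *Matérn setting*, we mean $\mathcal A=[0,1]^d$ with $d\ge2$, $S_0=\{0\}$, and a Matérn kernel of any smoothness $s>0$. Its RKHS consists of the restrictions of functions in $H^{s+d/2}(\mathbb R^d)$, with an equivalent norm [21, Ch. 10].

### B. Geometric factors

Fix a distribution $P$ on $\mathbb R^p$. The offsets that make some constraint look safer by at least $\delta$ form the set $\mathcal Z_\delta=\{z\in\mathbb R^p:\max_{i\in\mathcal I_g}z_i\ge\delta\}$. With $\pi$ ranging over probability measures and $*$ denoting convolution, we define, for $U\ge\delta$,

$$\rho(\delta)=\sup\{\nu\ge0:\ \nu\,(P*\pi)\le P\text{ for some }\pi\text{ on }\mathcal Z_\delta\},$$

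$$D(\delta,\nu,U)=\inf_{\pi\text{ on }\mathcal Z_\delta\cap[-U,U]^p}\ \sup_{A\text{ Borel}}\big[(P*\pi)(A)-P(A)/\nu\big].$$

The inner supremum is the hockey-stick divergence of $P*\pi$ from $P$ at level $1/\nu$. Informally, $\rho(\delta)$ is the largest probability with which an entire run can be biased by $\delta$ while each noise term still has distribution $P$.

**Lemma 1 (Geometric factors).** For $\delta>0$ and $\nu\in(0,1)$, the following are equivalent.

- (a) $\rho(\delta)\ge\nu$.
- (b) $\inf_UD(\delta,\nu,U)=0$.
- (c) $P$ is the distribution of $X+z^{(1)}+\dots+z^{(G)}$, where all variables are independent, the $z^{(j)}$ are identically distributed in $\mathcal Z_\delta$, and $\mathbb P[G\ge j]=\nu^j$ for $j\ge0$.

Moreover, $\nu<\rho(\delta)$ implies $D(\delta,\nu,U)=0$ for large $U$. If $\rho$ is positive at one $\delta$, it is positive at every $\delta$.

*Proof.* Let $\nu'<\rho(\delta)$. Take a measure that is feasible for a slightly larger level and condition it on a large cube. This gives a compactly supported $\pi$ with $\nu'(P*\pi)\le P$. Hence $D(\delta,\nu,U)\le(1-\nu'/\nu)_+$ for large $U$, which proves (a)$\Rightarrow$(b) and the first additional claim.

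Assume (b). There are $\pi_j$ with $(P*\pi_j)(A)\le P(A)/\nu+o(1)$ uniformly in $A$. Whenever $P(\|x\|\le R)\ge1/2$,

$$\tfrac12\pi_j(\|z\|>2R)\le P(\|x\|>R)/\nu+o(1).$$

So $(\pi_j)$ is tight and has a weak limit point $\pi$ on the closed set $\mathcal Z_\delta$. Testing against continuous functions with values in $[0,1]$ gives $\nu(P*\pi)\le P$. Therefore $P=\nu P*\pi+(1-\nu)P'$ for a distribution $P'$. Iterating yields $P=P'*\sum_{j\ge0}(1-\nu)\nu^j\pi^{*j}$, which is (c). Conversely, this formula gives $\nu(P*\pi)\le P$, and hence (a).

For the last claim, condition a feasible $\pi$ on a set $\{z_i\ge\delta\}$ of positive mass. Then $\nu'(P*\pi)\le P$ for some $\nu'>0$. It follows that $\nu'^j(P*\pi^{*j})\le P$, so $\rho(j\delta)>0$ for all $j$. ∎

We say that $P$ *has a geometric factor* if $\rho>0$. Integrating $\exp(\lambda x_i)$ against $\nu(P*\pi)\le P$ shows, for $\lambda>0$, that

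$$\rho(\delta)\le|\mathcal I_g|\exp(-\lambda\delta)\quad\text{if }\ \mathbb E\exp(\lambda\epsilon_i)<\infty\text{ for all }i\in\mathcal I_g. \tag{2}$$

In particular, sub-Gaussian distributions have no geometric factor.

## III. Framework for bounding dependent noise

We first bound the value of $h$ at one parameter (Sec. III-A). We then bound differences of $h$, which turns out to be much cheaper (Sec. III-B).

### A. Scenario-based calibration

Fix $a$ and write $P=P_a$. Rather than enclosing the noise in a box, we use scenarios $\tilde\epsilon^{(j)}$ to learn a function that responds more strongly to shifted noise than to unshifted noise. With $\mathcal Z=\mathcal Z_\delta\cap[-2B,2B]^p$, we solve the convex scenario program

$$\max_e\ \min_{z\in\mathcal Z}\ \frac1m\sum_{j=1}^m\Big[e(\tilde\epsilon^{(j)}+z)-\frac{e(\tilde\epsilon^{(j)})}{\nu_-}\Big] \tag{3}$$

over all $r$-Lipschitz functions $e:\mathbb R^p\to[0,1]$. A maximizer exists by the Arzelà–Ascoli theorem. If $\delta>2B$, no calibration is needed and we return $L_i=-B$.

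**Algorithm 1: Calibration at $a$.** *Require:* $\delta$, levels $0<\nu_-<\nu<1$, and $n,m,r$.

1. Conduct $n$ experiments at $a$, in iterations that are fixed in advance.
2. Draw $2m$ scenarios and obtain $e$ from (3) using the first $m$.
3. Set $\tau=\big(1+\sum_{j=m+1}^{2m}e(\tilde\epsilon^{(j)})\big)/\big(\nu(m+1)\big)$.
4. Set $\Theta=\{\vartheta\in[-B,B]^p:\frac1n\sum_te(y_t-\vartheta)<\tau\}$.
5. Return $L_i=\inf_{\vartheta\in\Theta}\vartheta_i$, with $L_i=B$ if $\Theta=\emptyset$.

**Theorem 1 (Calibration).** Let Assumptions 1 and 2 hold.

(i) For all $n,m,r$ and every dependence, $\mathbb P[\exists i:L_i>h_i(a)]\le\nu$.

(ii) Suppose $D=D(\delta,\nu_-,2B)>0$. There is an $r$ such that the following holds for all large $m$ and

$$n\ge\frac{16}{(1-\nu_-/\nu)^2D}\log\frac{2\lceil32Br/D\rceil^p}{\kappa}. \tag{4}$$

Under independent noise, with probability at least $1-\kappa$, we have $L_i\ge h_i(a)-\delta$ for all $i\in\mathcal I_g$.

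(iii) If shifting $P$ by any $z$ changes it by at most $\Lambda\|z\|$ in total variation, then $r=8p\Lambda/(\nu_-D)$ is admissible in (ii).

*Proof.* Write $\epsilon_t=\epsilon_t(a)$.

(i) Fix $t$ and condition on $e$. Then $\epsilon_t$ and the last $m$ scenarios are i.i.d. Since $e\le1$, symmetry gives, with $0/0=0$,

$$\mathbb E\frac{e(\epsilon_t)}\tau\le\nu(m+1)\,\mathbb E\frac{e(\epsilon_t)}{e(\epsilon_t)+\sum_{j>m}e(\tilde\epsilon^{(j)})}\le\nu.$$

Averaging over $t$ and applying Markov's inequality gives $\mathbb P[h(a)\notin\Theta]\le\nu$.

(ii) For $\epsilon\sim P$, let $v(e)=\min_{z\in\mathcal Z}\mathbb Ee(\epsilon+z)-\mathbb Ee(\epsilon)/\nu_-$. The probability measures on $\mathcal Z$ form a weakly compact convex set. The integral $\int e\,d(P*\pi-P/\nu_-)$ is affine and continuous in each of $e$ and $\pi$. Sion's minimax theorem [17] therefore gives

$$\sup_ev(e)=\min_\pi\sup_e\int e\,d(P*\pi-P/\nu_-)=D,$$

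where $e$ ranges over all Lipschitz functions into $[0,1]$. The last equality holds because these functions approximate indicators in $L^1$ of any finite measure. Choose $r$ such that some $r$-Lipschitz function has $v\ge3D/4$.

Empirical measures converge almost surely in the bounded Lipschitz metric [18, Thms. 11.3.3 and 11.4.1]. The class in (3) is translation invariant, so the objective converges to $v$ uniformly over it. Hence, for large $m$ and with probability at least $1-\kappa/2$, the computed $e$ and $\tau$ satisfy

$$v(e)\ge D/2,\qquad\tau\le\bar e/\nu+D/8,\qquad\text{where }\bar e=\int e\,dP.$$

Condition on such scenarios. For $z\in\mathcal Z$, the mean $\mu_z=\mathbb Ee(\epsilon+z)$ is at least $\bar e/\nu_-+D/2$. Put $\sigma=1-\nu_-/\nu$. By the multiplicative Chernoff bound, except with probability $\exp(-nD\sigma^2/16)$,

$$\frac1n\sum_te(\epsilon_t+z)\ge(1-\sigma/2)\mu_z\ge\bar e/\nu+D/4.$$

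The set $\mathcal Z$ contains a $D/(8r)$-net with at most $\lceil32Br/D\rceil^p$ points. By (4), the last inequality holds on this net with probability at least $1-\kappa/2$. The Lipschitz property then gives

$$\min_{z\in\mathcal Z}\frac1n\sum_te(\epsilon_t+z)\ge\tau. \tag{5}$$

Consequently, no $\vartheta\in\Theta$ has $h(a)-\vartheta\in\mathcal Z_\delta$, which is the claim.

(iii) Take $e$ with $v(e)\ge7D/8$ and average it over shifts that are uniform on $[-\varsigma,\varsigma]^p$. The result is $p/(2\varsigma)$-Lipschitz, and $v$ drops by at most $2\Lambda\varsigma/\nu_-$. Set $\varsigma=\nu_-D/(16\Lambda)$. ∎

Theorem 1 provides bounds whose validity depends neither on the dependence structure nor on the tuning of $n,m,r$ (C1).

### B. High probability confidence intervals

Let Assumption 3 hold, and suppose that the first experiment of the run was conducted at $a_\circ$. We estimate $\Delta_i(a)=h_i(a)-h_i(a_\circ)$ by a *comparison at $a$*, which has an accuracy $\zeta$, a level $\alpha$, and a noise scale $\bar\epsilon$.

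In each round, we draw a fair sign $c_t$. We experiment at $a$ if $c_t=1$ and at $a_\circ$ otherwise. Let $\varphi$ clip its argument to $[-W,W]$, where $W=2\bar\epsilon+\zeta$. Summing over the first $l$ rounds, we define

$$T_{i,l}(x)=\sum_tc_t\,\varphi\big(y_{i,t}-y_{i,1}-x\mathbf 1\{c_t=1\}\big),\qquad C_{i,l}=\{x:|T_{i,l}(x)|\le W\beta_l\},$$

with $\beta_l=\sqrt{2l\log(2(p+1)l(l+1)/\alpha)}$. Since $T_{i,l}$ is continuous and non-increasing, $C_{i,l}$ is a closed interval. The comparison stops once every $C_{i,l}$ has length at most $\zeta$.

Let $l_0$ be the least positive integer such that $l>18W\beta_l/\zeta$ for all $l\ge l_0$. Up to a logarithm, $l_0$ is of order $1+\bar\epsilon^2/\zeta^2$. We call iteration $t$ *large* if $\|\epsilon_t\|>\bar\epsilon$.

**Lemma 2 (Comparisons).** Given the past, with probability at least $1-\alpha$, the following holds in every round $l$. First, $\Delta_i(a)\in C_{i,l}$ for all $i$. Second, the comparison stops if $l\ge l_0$, iteration 1 is not large, and at most $l/4$ of its rounds are large.

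*Proof.* We have $T_{i,l}(\Delta_i(a))=\sum_tc_t\varphi(\epsilon_{i,t}-\epsilon_{i,1})$. By Assumption 3, this is a martingale with increments bounded by $W$. By Azuma's inequality and a union bound, with probability at least $1-\alpha$,

$$|T_{i,l}(\Delta_i(a))|\le W\beta_l\quad\text{and}\quad\Big|\sum_tc_t\Big|\le\beta_l\qquad\text{for all }i,l.$$

This proves the first claim.

Under the conditions of the second claim, at least $l/4-\beta_l/2$ rounds have $c_t=1$ and are not large. Their summands are not clipped for $|x-\Delta_i(a)|\le\zeta/2$, and all other summands are non-increasing in $x$. Using $W\ge\zeta$ and $l\ge l_0$, we obtain

$$T_{i,l}(\Delta_i(a)+\zeta/2)\le W\beta_l-(l/4-\beta_l/2)\zeta/2<-W\beta_l.$$

In the same way, $T_{i,l}(\Delta_i(a)-\zeta/2)>W\beta_l$. So $C_{i,l}$ has length at most $\zeta$. ∎

We extend these intervals to the whole domain. Let $\mathcal H_i$ contain all $f$ with $\|f\|_k\le B$ such that, for every completed comparison at a parameter $x$, the value $f(x)-f(a_\circ)$ lies in its final interval for output $i$. We define

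$$\ell_i(a)=\inf_{f\in\mathcal H_i}[f(a)-f(a_\circ)],\qquad u_i(a)=\sup_{f\in\mathcal H_i}[f(a)-f(a_\circ)], \tag{6}$$

and $w_i=u_i-\ell_i$. Both $\ell_i$ and $u_i$ are $B$-Lipschitz in $d_k$.

**Lemma 3 (Number of comparisons).** For every $\xi>0$, there are integers $Q,H$ with the following property. If $\zeta=\xi/(2H)$ and each comparison starts at a parameter where $\max_iw_i>\xi$, then fewer than $J=pQH$ comparisons are started. In the Matérn setting with $\xi\le B$, we can take $H=O(\log(2B/\xi))$ and $Q=O((BH/\xi)^{d/s})$.

*Proof.* Let $\mathcal G=\{g-g(a_\circ):\|g\|_k\le2B\}$. We cover $\mathcal A$ by $Q$ cells, on each of which all members of $\mathcal G$ are within $\zeta/4$ of a fixed function space of dimension $q$.

For a general kernel, we use constants, so $q=1$, and cells of $d_k$-diameter at most $\zeta/(8B)$. In the Matérn setting, we use polynomials of degree $\lfloor s\rfloor$ on cubes of side $\lambda\asymp(\zeta/B)^{1/s}$. To verify this choice, split the Sobolev extension of $g$ at frequency $1/\lambda$. By Cauchy–Schwarz, the high-frequency part is $O(B\lambda^s)$, and the derivatives of order $\lfloor s\rfloor+1$ of the low-frequency part are $O(B\lambda^{s-\lfloor s\rfloor-1})$. Taylor's theorem gives the error $O(B\lambda^s)$.

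In both cases $q$ does not depend on $\zeta$, so we may take $H$ minimal with $2^H>(2+32BH/\xi)^q$. Members of $\mathcal G$ are bounded by $4B$. By a volume argument for their approximants, at most $(2+16B/\zeta)^q<2^H$ of them can have pairwise supremum distance above $\zeta$ on one cell.

Suppose that $J$ comparisons are started. Then $H$ of them, at $x_1,\dots,x_H$ in chronological order, lie in one cell and have $w_i>\xi$ for the same $i$. Subtracting two members of the set $\mathcal H_i$ that is current at the start of each gives $g_j\in\mathcal G$ with

$$g_j(x_j)>\xi,\qquad|g_j(x_l)|\le\zeta\ \text{ for }l<j.$$

The $2^H$ functions $H^{-1}\sum_j\omega_jg_j$, $\omega\in\{0,1\}^H$, belong to $\mathcal G$. If two vectors $\omega$ first differ at index $j$, their functions differ at $x_j$ by more than $(\xi-H\zeta)/H=\zeta$. This contradicts the previous paragraph. ∎

## IV. Safe BO across dependence structures

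We present the algorithm in Sec. IV-A and its guarantees in Sec. IV-B. Sec. IV-C gives the lower bound, and Sec. IV-D removes Assumption 3.

### A. Algorithm

Choose $0<\delta_-<\delta$ and $0<\nu_-<\nu$. Set $\xi=\delta-\delta_-$ and $\nu_1=(\nu_-+\nu)/2$. Take $\zeta$ and $J$ from Lemma 3, and set $\alpha=\min\{\nu-\nu_1,\kappa/4\}/J$.

**Algorithm 2: Safe BO under dependent noise.**

1. Obtain $L$ from Algorithm 1 at $a_\circ$, with margin $\delta_-$ and levels $\nu_-<\nu_1$.
2. Compute the bounds (6). If some $\mathcal H_i$ is empty, return $a_\circ$.
3. Set $S=S_0\cup\{a:L_i+\ell_i(a)\ge0\text{ for all }i\in\mathcal I_g\}$.
4. Choose $x\in\arg\max_{a\in S}\max_iw_i(a)$.
5. If $\max_iw_i(x)\le\xi$, return $a^\star\in\arg\max_{a\in S}\ell_0(a)$.
6. Run a comparison at $x$ and go to step 2.

The algorithm calibrates once and explores by comparisons afterwards.

### B. Safety and optimality

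**Theorem 2 (Safety and optimality).** Let Assumptions 1–3 hold, and let $P(\|\epsilon\|>\bar\epsilon)\le\kappa/36$.

(i) Algorithm 2 is $\nu$-safe.

(ii) Under every dependence, with probability at least $1-\kappa/2$, it stops within $N=n+2Jl_0$ experiments and

$$h_0(a^\star)\ge\sup_{a\in\bar R_{\Gamma+\xi}}h_0(a)-\xi,\qquad\text{where }\Gamma=\max_{i\in\mathcal I_g}(h_i(a_\circ)-L_i)_+.$$

(iii) If $D(\delta_-,\nu_-,2B)>0$ and $n,m,r$ are chosen by Theorem 1 for failure probability $\kappa/2$, then it is $(\delta,\kappa,N)$-convergent.

*Proof.* By Lemmas 2 and 3, the conclusions of Lemma 2 hold for all comparisons with probability at least $1-J\alpha$. Call this event $\mathcal E$. On $\mathcal E$, we always have $h_i\in\mathcal H_i$, and hence $\ell_i\le\Delta_i\le u_i$.

(i) By Theorem 1, $L\le h(a_\circ)$ except with probability $\nu_1$. Together with $\mathcal E$, this gives $L_i+\ell_i\le h_i$, so $S$ contains only safe parameters. The failure probability is at most $\nu_1+J\alpha\le\nu$.

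(ii) Let $T=2Jl_0$, and let $b$ count the large iterations among $n+1,\dots,n+T$. Markov's inequality needs only the marginals and gives $\mathbb P[b\ge T/8]\le8\kappa/36$. So, with probability at least $1-\kappa/2$, the event $\mathcal E$ holds, iteration 1 is not large, and $b<T/8$.

Suppose that all $T$ of these experiments are conducted. Let comparison $j$ use $t_j$ of them, of which $b_j$ are large. It did not stop after $t_j-1$ rounds, so Lemma 2 gives $t_j\le l_0+4b_j$. Summing yields $T\le Jl_0+4b<T$, a contradiction. The algorithm therefore stops in time.

At termination, every $a'\in S$ has $\ell_i(a')\ge\Delta_i(a')-\xi$. For $i\in\mathcal I_g$ and any $a$, the Lipschitz property gives

$$L_i+\ell_i(a)\ge h_i(a')-\Gamma-\xi-Bd_k(a,a').$$

Hence $R_{\Gamma+\xi}(S)=S$. Since $S_0\subseteq S$, we obtain $\bar R_{\Gamma+\xi}\subseteq S$. Finally, $\Delta_0(a^\star)\ge\ell_0(a^\star)\ge\ell_0(a)\ge\Delta_0(a)-\xi$ for all $a\in S$.

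(iii) Under independent noise, Theorem 1 gives $\Gamma\le\delta_-$ with probability at least $1-\kappa/2$. Then (ii) implies (1). ∎

Theorem 2 establishes (C2). The scale $\bar\epsilon$ does not affect safety and can be obtained from a classical scenario bound [1], [20].

**Remark 1 (One trusted value).** Parts (i) and (ii) hold with any valid lower bound $L$. If $h(a_\circ)$ is known, we can take $\Gamma=0$ and $n=1$. The algorithm then converges at every margin, for every distribution and every dependence allowed by Assumption 3.

### C. Lower bound

Our lower bounds share one construction in the Matérn setting. Given $K$, choose disjoint closed balls $O_1,\dots,O_K\subset(0,1)^d$ such that the segment from $0$ to the center $o_j$ of $O_j$ meets no other ball. Choose smooth functions $\chi_j,\chi'_j$ with values in $[0,1]$, such that $\chi_j$ is supported in $O_j$, $\chi'_j$ is supported in $\{\chi_j=1\}$, and $\chi'_j(o_j)=1$. Let the reward equal $f_0=2\delta\sum_j\chi'_j$ up to an additive constant.

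If all constraints exceed $\delta$ on the segment to some $o_j$, then $o_j\in\bar R_\delta$, because finitely many short steps traverse the segment. In this case, (1) forces $f_0(a^\star)\ge\delta$, and therefore

$$a^\star\in V:=\bigcup_j\{\chi_j=1\}. \tag{7}$$

**Theorem 3 (Lower bound).** Let Assumptions 1–3 hold in the Matérn setting. There is a $c>0$, depending only on $k,d,p$, with the following property. For $\delta<\delta_+\le cB$ and $\nu_+\in(\nu,1)$, every $\nu$-safe and $(\delta,\kappa,N)$-convergent algorithm satisfies

$$N\cdot D(\delta_+,\nu_+,cB)\ge1-\kappa-\nu/\nu_+.$$

This holds even if the algorithm knows $P$ and only $a^\star$ is required to be safe.

*Proof.* We use one ball per constraint. With $U=cB$ and $\gamma=(\delta_+-\delta)/2$, set

$$f_i=2U-(2U+\gamma)\chi_i,\qquad i\in\mathcal I_g.$$

Under $f$, the origin is safe and all of $V$ is unsafe.

Let $z\in\mathcal Z_{\delta_+}\cap[-U,U]^p$. The components of $f$ and $f+z$ are combinations of fixed smooth functions with coefficients at most $3U$ in absolute value. Their norms are thus at most $B$ for a suitable $c$. Choose $i\in\mathcal I_g$ with $z_i\ge\delta_+$. On the segment to $o_i$, we have $f_i+z_i\ge\delta+\gamma$, and the other constraints of $f+z$ are at least $U>\delta$. So, under $f+z$ with independent noise, the algorithm stops within $N$ experiments and satisfies (7) with probability at least $1-\kappa$.

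We now construct noise that makes $f$ look like $f+z$. Fix $\pi$ on $\mathcal Z_{\delta_+}\cap[-U,U]^p$, and let $D_\pi=\sup_A[(P*\pi)(A)-P(A)/\nu_+]$. The measure $\mu=\min\{P*\pi,P/\nu_+\}$ has mass $1-D_\pi$. Let $\theta\in[0,1]$ be its density with respect to $P*\pi$, and let $P'$ be the normalization of $P-\nu_+\mu$.

Independently draw an event $E$ of probability $\nu_+$, an offset $z\sim\pi$, and i.i.d. vectors $\epsilon'_t\sim P$. On $E$, set $\epsilon_t=z+\epsilon'_t$ with probability $\theta(z+\epsilon'_t)$. In all other cases, draw $\epsilon_t$ afresh from $P'$. Each $\epsilon_t$ has distribution $\nu_+\mu+(P-\nu_+\mu)=P$, and the sequence is independent of the algorithm. Assumptions 1 and 3 therefore hold.

Given $E$, we have $\epsilon_t=z+\epsilon'_t$ for all $t\le N$, except with probability $ND_\pi$. When this holds, the first $N$ experiments on $f$ with noise $\epsilon$ coincide with those on $f+z$ with noise $\epsilon'$. Safety under $f$ thus requires

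$$\nu\ge\mathbb P[a^\star\in V]\ge\nu_+(1-\kappa-ND_\pi).$$

Taking the infimum over $\pi$ completes the proof. ∎

**Remark 2 (Mixing does not help).** Redrawing $(E,z)$ with probability $\eta$ in each iteration makes this noise stationary and geometrically mixing, and changes the bound by at most $N\eta$. Letting $\eta\to0$ shows that Theorem 3 persists if the noise is known to be mixing at an unknown rate.

**Corollary 1 (Exact trade-off).** Let Assumptions 1–3 hold, and let $\bar\nu=\nu/(1-\kappa)<1$.

(i) If $\rho(\delta_-)<\bar\nu$ for some $\delta_-<\delta$, then $(\delta,\nu,\kappa)$ is achievable for every kernel and every $B$.

(ii) If $\rho(\delta_+)>\bar\nu$ for some $\delta_+>\delta$, then it is not achievable in the Matérn setting for large $B$.

*Proof.* (i) Choose $\nu_-\in(\rho(\delta_-),\bar\nu)$ and $\kappa'\in(0,\kappa)$ with $\nu'=\nu/(1-\kappa')>\nu_-$. By Lemma 1, $D(\delta_-,\nu_-,2B)>0$, unless $\delta_->2B$ and calibration is trivial. Return $a_\circ$ with probability $\kappa'$, and otherwise run Algorithm 2 with levels $\nu'$ and $\kappa-\kappa'$. By Theorem 2, the risk is at most $(1-\kappa')\nu'=\nu$, and convergence fails with probability at most $\kappa$.

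(ii) Choose $\nu_+\in(\bar\nu,\rho(\delta_+))$. By Lemma 1, $D(\delta_+,\nu_+,cB)=0$ for large $B$. The right-hand side in Theorem 3 is positive, so no finite $N$ exists. ∎

Corollary 1 establishes (C3). The same arguments bound the number of experiments. Consider the Matérn setting with $P$ as in Theorem 1(iii). For fixed $\nu_-<\bar\nu<\nu_+<1$ and $\delta_-<\delta<\delta_+\le cB$,

$$\frac{1-\kappa-\nu/\nu_+}{D(\delta_+,\nu_+,cB)}\le N^\star\le\tilde O\left(\frac1{D(\delta_-,\nu_-,2B)}+\Big(\frac B\xi\Big)^{d/s}\Big(1+\frac{\bar\epsilon^2}{\xi^2}\Big)\right). \tag{8}$$

Here, $\xi=\delta-\delta_-$, and $\tilde O$ hides logarithms and constants that depend on $k,d,p$ and the fixed levels.

The second term cannot be improved in general. Without constraints and under independent $\mathcal N(0,R^2)$ noise, finding a $\delta$-optimal parameter with failure probability below $1/3$ already takes $\Omega((B/\delta)^{d/s}R^2/\delta^2)$ experiments for small $\delta/B$ [19].

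### D. The exact condition for finite-time convergence

We now drop Assumption 3. The noise may be heteroscedastic and may react to the current parameter.

**Theorem 4 (Finite-time convergence).** Let only Assumptions 1 and 2 hold.

(i) If no $P_a$ has a geometric factor, then every $(\delta,\nu,\kappa)$ is achievable, for every kernel and every $B$.

(ii) If $P_a\equiv P$ has a geometric factor, then for all $\delta,\kappa$ there is a $\nu>0$ such that $(\delta,\nu,\kappa)$ is not achievable in the Matérn setting for large $B$.

(iii) Suppose $P_a\equiv P$, and that for some $i\in\mathcal I_g$ and $C<\infty$, every shift of $P$ by $x\in[0,1]$ in coordinate $i$ is at most $CP$. Then each triple with $\nu+\kappa<1$ is unachievable in the Matérn setting for large $B$.

*Proof.* (i) Choose a finite set $\mathcal N\supseteq S_0$ such that every $a$ has a representative $\bar a\in\mathcal N$ with $Bd_k(a,\bar a)\le\delta/4$, where $\bar a=a$ on $S_0$. Let $M=|\mathcal N|$. Initially, the points of $S_0$ are *certified*.

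We run $M$ sweeps, each with one time slot of fixed length for every $x\in\mathcal N$. If $x$ is certified at the start of its slot, we run Algorithm 1 there with margin $\delta/4$, risk $\nu/M^2$, and failure probability $\kappa/(2M^2)$. Lemma 1 and Theorem 1 provide suitable $n,m,r$. If $x$ is not certified, we spend the slot at $a_\circ$. A point $x'\in\mathcal N$ becomes certified once, for each $i\in\mathcal I_g$, some calibrated $x$ has $L_i(x)\ge Bd_k(x,x')$.

The slots are fixed in advance. Theorem 1(i) therefore applies to the noise terms $\epsilon_t(x)$ of each slot, whether or not the slot is used. By a union bound, all certified points are safe with probability at least $1-\nu$.

Under independent noise, with probability at least $1-\kappa/2$, all computed bounds satisfy $L_i(x)\ge h_i(x)-\delta/4$. Some sweep certifies no new point. Let $S$ be the certified set during that sweep, so that all its points have been calibrated. If $\bar a'\in S$ and $h_i(a')-\delta\ge Bd_k(a,a')$, then

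$$L_i(\bar a')\ge h_i(a')-\delta/2\ge Bd_k(a,a')+\delta/2\ge Bd_k(\bar a,\bar a').$$

Hence $\{a:\bar a\in S\}$ contains $S_0$ and is closed under $R_\delta$. It thus contains $\bar R_\delta$.

It remains to rank the certified points. At each of them, we conduct $n'$ further experiments, draw $n'$ scenarios, and solve

$$\sum_t\arctan(y_{0,t}-\hat h)=\sum_j\arctan\tilde\epsilon_0^{(j)}$$

for $\hat h$. Under independent noise, the distribution of the error does not depend on $h$. The error tends to zero in probability, by the law of large numbers and strict monotonicity of $\arctan$. For a fixed large $n'$, all errors are at most $\delta/4$ with probability at least $1-\kappa/2$. The certified point with the largest estimate then satisfies (1).

(ii) By Lemma 1, $\rho(2\delta)>0$. Take $\nu<(1-\kappa)\rho(2\delta)$. Common noise is a special case of Assumption 1, so Corollary 1(ii) applies.

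(iii) Use $K$ balls. Set $f_i=2\delta-3\delta\sum_j\chi_j$, and let the other constraints equal $2\delta$. All of $V$ is unsafe under $f$. Let $h^{(j)}=f+3\delta\chi_j\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. Under $h^{(j)}$ and independent noise, a convergent algorithm satisfies (7) with probability at least $1-\kappa$.

Shifts by at most $3\delta$ in coordinate $i$ are bounded by $C'P$, where $C'=C^{\lceil3\delta\rceil}$. With probability $\nu_+=(1+C'/K)^{-1}$, draw $j$ uniformly and set $\epsilon_t(a)=\epsilon'_t+3\delta\chi_j(a)\mathbf e_i$, with i.i.d. $\epsilon'_t\sim P$. Each $a$ lies in at most one ball, so this event contributes at most $\nu_+(1+C'/K)P=P$ to the distribution of $\epsilon_t(a)$. On its complement, draw $\epsilon_t(a)$ from the normalized remainder.

This noise satisfies Assumption 1, and with probability $\nu_+$ it makes $f$ look like some $h^{(j)}$ with independent noise. Safety requires $\nu\ge\nu_+(1-\kappa)$, which fails for large $K$. We finally take $B$ above the norms of these finitely many functions. ∎

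Parts (i) and (ii) give the exact condition (C4). Part (iii) covers Laplace and Student's $t$ noise and shows that Corollary 1(i) needs Assumption 3.

## V. Examples

We evaluate the results for common noise (Sec. V-A) and comment on computation (Sec. V-B).

### A. Standard noise models

Consider the Matérn setting with one constraint, whose noise is independent of the reward noise under $P$. Projecting onto the constraint coordinate, and conversely taking $z_0=0$, shows that $\rho$ and $D$ depend only on the constraint noise. Let $\phi$ be its density and $\bar F$ its upper tail function.

| Constraint noise | $\rho(\delta)$ | Consequence |
|---|---|---|
| Uniform on $[-R,R]$ | $0$ | $N^\star=\tilde O(\delta^{-2-d/s})$ |
| $\mathcal N(0,R^2)$ | $0$ | $\log N^\star\sim R^2\log^2(1/\bar\nu)/(2\delta^2)$ as $\delta\to0$ |
| Laplace with scale $R$ | $\exp(-\delta/R)$ | critical margin $R\log(1/\bar\nu)$ |
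| Student's $t$ with $q$ degrees of freedom | $\asymp\bar F(\delta)$ | critical margin $\asymp\bar\nu^{-1/q}$ as $\bar\nu\to0$ |

The critical margin is the value of $\delta$ that separates the two cases of Corollary 1.

**Log-concave noise.** Let $\lambda=\lim_{x\to\infty}-\log\phi(x)/x\in(0,\infty]$. Concavity gives $\phi(x)\ge\exp(-\lambda\delta)\phi(x-\delta)$. Together with (2), this yields $\rho(\delta)=\exp(-\lambda\delta)$. Moreover,

$$D(\delta,\nu,U)=\sup_x\big[\bar F(x-\delta)-\bar F(x)/\nu\big].$$

Half-lines give the lower bound for every $\pi$. The point mass at $\delta$ attains it because the likelihood ratio is monotone.

For uniform noise and $\delta\le2R$, we obtain $D=\delta/(2R)$. For Gaussian noise, the likelihood ratio reaches $1/\nu$ at $x^*=R^2\log(1/\nu)/\delta+\delta/2$, so

$$\big(1-\exp(-\delta/R)\big)\bar F(x^*+R-\delta)\le D\le\bar F(x^*-\delta).$$

Hence $\log(1/D)\sim R^2\log^2(1/\nu)/(2\delta^2)$. Inserting this in (8), and then letting $\delta_\pm/\delta\to1$ and $\nu_\pm\to\bar\nu$, gives the stated constant.

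**Heavy-tailed noise.** For Student's $t$ noise, $(\phi*\phi)(x)\le2\phi(x/2)\le C_q\phi(x)$. Taking for $\pi$ the noise distribution conditioned on $[\delta,\infty)$ gives $\rho(\delta)\ge\bar F(\delta)/C_q$. Evaluating $\nu(P*\pi)\le P$ on $[\delta,\infty)$ gives $\rho(\delta)\le2\bar F(\delta)$.

Up to a constant factor in the risk, the critical margin is therefore the quantile of a *single* noise term. This is the kind of quantity that the scenario bound in [1] estimates, and no number of experiments reduces it.

### B. Computation

The bounds (6) reduce to finite-dimensional convex programs by the representer theorem [8]. Restricting $z$ to a grid turns (3) into a linear program in the values of $e$. The event (5) does not involve $h$, so $n,m,r$ can be tuned in simulation before any experiment. We do not bound the number $m$ of scenarios that convergence requires.

## VI. Conclusions

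We determined when sampling access to the noise distribution suffices for safe BO. We derived scenario-based bounds that hold under arbitrary dependence (C1) and combined them with randomized comparisons into a safe and terminating algorithm (C2). For common noise, a lower bound showed that the resulting trade-off between risk and margin is optimal (C3). In general, convergence at all accuracy and risk levels is possible exactly when the noise has no geometric factor (C4). The boundary case of Corollary 1 and the optimal number of experiments without Assumption 3 remain open. Future work includes oracles that return short stretches of the noise process instead of single terms.
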